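\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Open Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\re}{\mathrm{re}}
\newcommand{\ob}{\mathrm{ob}}
\newcommand{\fail}{\mathrm{fail}}
\newcommand{\Dmin}{\Delta_{\min}}

\title{Sharp Gap-Dependent Best of Both Worlds Bounds\\ for Bandits with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
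\maketitle

\begin{abstract}
For $K$-armed bandits with switching cost $\lambda$, Amir, Azov, Koren and Livni combined adversarial regret $\cO((\lambda K)^{1/3}T^{2/3})$ with regret $\cO((1+\lambda/\Dmin)\sum_i\ln T/\Delta_i)$ in the stochastically constrained regime. They asked whether each arm can be charged according to its own gap. We show that it can. Our algorithm keeps their adversarial bound and has stochastically constrained regret $\cO(\sum_i(1/\Delta_i+\lambda/\Delta_i^2)\ln T)$, and we prove a matching lower bound.

When the losses do not react to the learner's actions, a second version does better in both regimes. Its adversarial regret is within a constant factor of the minimax value, and each term $\lambda/\Delta_i^2$ is replaced by $\lambda/\Delta_i+\lambda/(\Delta_i^2\ln^2(e+\lambda/\Delta_i))$. At long horizons this is optimal up to a constant for equal gaps or bounded $K$, and up to a factor $\cO(\ln\ln K)$ in general. Both the upper and the lower bounds extend to multiple best arms.
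\end{abstract}

\section{Introduction}

In a multi-armed bandit problem a learner repeatedly picks one of $K$ arms and sees the loss of that arm alone. After $T$ rounds its total loss is compared with that of the best fixed arm. Against arbitrary losses the optimal regret has order $\sqrt{KT}$ \cite{ACFS,AB}. Logarithmic regret is possible in the \emph{stochastically constrained} regime \cite{WL}, where the mean losses may drift but the gaps $\Delta_i$ between them stay fixed. \emph{Best-of-both-worlds} algorithms give both kinds of guarantee without being told the regime \cite{BS,AC,WL,ZS}.

A charge for switching arms makes the adversarial problem harder. Mini-batching gives regret of order $K^{1/3}T^{2/3}$ \cite{ADT,RSC}, which Dekel, Ding, Koren and Peres \cite{DDKP} showed to be optimal up to logarithms. Gan \cite{Gan} recently found the exact order for unit costs, $K^{1/3}T^{2/3}/\ln^{2/3}(2+T/K)$.

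Rouyer, Seldin and Cesa-Bianchi \cite{RSC} gave the first best-of-both-worlds algorithm with switching costs. Amir, Azov, Koren and Livni \cite{AAKL} reduced its stochastically constrained regret from polynomial to logarithmic in $T$, and to our knowledge theirs is still the best bound in that regime. It charges the switches to every arm at a rate set by the smallest gap. Their lower bound involves only that gap and loses several logarithmic factors. They asked for the optimal rate with $K$ arms, whether the bound can be improved when all gaps are equal, and whether the best arm has to be unique (their Open Questions 1, 2 and 4).

We address these three questions. The answers depend on whether the drift may react to the learner's past actions. If it may, as the definition in \cite{AAKL} allows, the optimal switching term is $\sum_i\lambda\ln T/\Delta_i^2$, the one they suggested. If it may not, the dependence on the gaps improves by a squared logarithm, and Gan's adversarial rate can be attained at the same time. One algorithm, with two ways of comparing a pair of arms, gives both upper bounds.

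\section{Setup and Background}\label{sec:setup}

Let $2\le K\le T$. In round $t$ the environment produces $\ell_t\in[0,1]^K$, and the learner chooses $I_t\in[K]$ and observes $\ell_{t,I_t}$. We write $x\vee y=\max\{x,y\}$. Implicit constants are universal unless we say otherwise.

\paragraph{Adversarial (oblivious) regime:}
The sequence $\ell_1,\dots,\ell_T$ is arbitrary and fixed in advance. We call it a \emph{table}.

\paragraph{Stochastically constrained regime:}
The vector $\ell_t$ is drawn, with fresh randomness, from a distribution determined by $\ell_1,I_1,\dots,\ell_{t-1},I_{t-1}$. Under this distribution, arm $i$ has mean $\mu_t+\Delta_i$. The \emph{baseline} $\mu_t$ may depend on the history, while the gaps $\Delta_i\ge0$ are fixed and $\min_i\Delta_i=0$. Fix an arm $i^\star$ of gap zero and put $\Dmin=\min_{i\ne i^\star}\Delta_i$. We call the environment \emph{oblivious} if its distributions do not depend on the learner's actions. They may still depend on past losses.

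This gives two models. In the \emph{reactive model}, the class $\cE_{\re}$ of environments consists of all tables and all stochastically constrained environments. In the \emph{oblivious model}, the class $\cE_{\ob}$ consists of all tables and all oblivious stochastically constrained environments. We drop the subscript in statements that apply to either model.

\subsection{Multi-Armed Bandits with Switching Cost}

Each switch costs $\lambda\in(0,T]$. We set $I_0=0$, so the first round counts as a switch. \emph{Regret} always means the expected pseudo-regret with switching cost,
\[
\R=\max_{j\in[K]}\E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j})+\lambda\sum_{t=1}^T\ind\{I_t\ne I_{t-1}\}\Big].
\]
A \emph{visit} to arm $i$ is a maximal interval of rounds in which $i$ is played. Let $N_i$ and $V_i$ count the pulls of $i$ and the visits to $i$. In a stochastically constrained environment the maximum is attained at $i^\star$, and
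\begin{equation}\label{eq:decomp}
\R=\sum_{i\in[K]}\E[\Delta_iN_i+\lambda V_i].
\end{equation}
Let $\cV$ be the minimax regret over tables. We have $\cV\ge\sqrt{KT}/20$ by \cite[Thm.~5.1]{ACFS}. For $\lambda=1$, Gan \cite[Thm.~1]{Gan} proved
\begin{equation}\label{eq:gan}
\cV=\Theta\bigg(\frac{K^{1/3}T^{2/3}}{\ln^{2/3}(2+T/K)}\bigg).
\end{equation}

\paragraph{Best-of-both-worlds with switching cost.}
For $\lambda\ge\sqrt{K/T}$, Theorem 1 of \cite{AAKL} gives adversarial regret $\cO((\lambda K)^{1/3}T^{2/3})$. In the stochastically constrained regime with $\Dmin>0$ it gives
\begin{equation}\label{eq:old}
\R=\cO\bigg(\min\Big\{\ln T\sum_{i\ne i^\star}\Big(\frac1{\Delta_i}+\frac{\lambda}{\Dmin\Delta_i}\Big),\ (\lambda K)^{1/3}T^{2/3}\Big\}\bigg).
\end{equation}

\section{Main results}

The cost of an arm with gap $x\in(0,1]$ is governed by
\[
\Psi_{\re}(x)=\frac1x+\frac{\lambda}{x^2},
\qquad
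\Psi_{\ob}(x)=\frac{1+\lambda}{x}+\frac{\lambda}{x^2\ln^2(e+\lambda/x)}.
\]

\begin{theorem}\label{thm:main}
Let $\sqrt{K/T}\le\lambda\le T$. Put $M_\star=(\lambda K)^{1/3}T^{2/3}$ in the reactive model and $M_\star=\cV$ in the oblivious model. In each model, Algorithm~\ref{alg:main} with a suitable fallback has both of the following guarantees.
\begin{itemize}
\item In the adversarial regime, $\R=\cO(M_\star)$.
\item In every stochastically constrained environment of the model with $\Dmin>0$,
\begin{equation}\label{eq:new}
\R=\cO\bigg(\min\Big\{\ln T\sum_{i\ne i^\star}\Psi(\Delta_i),\ M_\star\Big\}\bigg).
\end{equation}
\end{itemize}
\end{theorem}

Up to constants, neither version is ever worse than \eqref{eq:old}. The reactive version replaces $\Dmin\Delta_i$ by $\Delta_i^2$. For example, let $\lambda=1$ and $T\ge K^2$, with one gap equal to $K^{-1/2}$ and the other positive gaps equal to $1/2$. Then the bound falls from $K^{3/2}\ln T$ to $K\ln T$. The oblivious version improves both bounds of \cite{AAKL} even for two arms. For $\lambda=1$ it attains \eqref{eq:gan} together with
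\[
\R=\cO\bigg(\sum_{i\ne i^\star}\frac{\ln T}{\Delta_i^2\ln^2(e/\Delta_i)}\bigg).
\]

Theorem~\ref{thm:main} follows from a reduction that allows ties and has a finer logarithmic factor. Given a parameter $M\le2T$, define
\[
\Lambda(x)=\ln\Big(30K+\frac{M+Tx}{\Psi(x)}\Big)\le\ln(33T),\qquad F(x)=\Psi(x)\Lambda(x).
\]

\begin{theorem}\label{thm:general}
Let $\sqrt{KT}\le M\le2T$, and let $\cB$ be any algorithm with regret at most $M$ throughout $\cE$. Algorithm~\ref{alg:main} with fallback $\cB$ has regret at most $18M$ throughout $\cE$. In every stochastically constrained environment of the model,
\begin{equation}\label{eq:general}
\R=\cO\bigg(\inf_{0<\delta\le1}\Big\{T\delta+\sum_{i\ne i^\star}F(\Delta_i\vee\delta)\Big\}\bigg).
\end{equation}
\end{theorem}

Our lower bound applies to each gap vector separately.

\begin{theorem}\label{thm:lower}
Suppose an algorithm has regret at most $M$ throughout $\cE$, where $\sqrt{(1+\lambda)T}\le M\le T/512$. Fix a gap vector in $[0,1/64]^K$, and put
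\[
\epsilon=8M/T,\qquad J=\{i:\Delta_i\ge\epsilon\},\qquad m=K-|J|,\qquad \rho_i=\ln(T\Delta_i/M)\quad(i\in J).
\]
In the reactive model, there is an i.i.d.\ environment with these gaps on which
\begin{equation}\label{eq:lbre}
\R=\Omega\bigg(\sum_{i\in J}\Psi_{\re}(\Delta_i)\rho_i+\frac{(m-1)\lambda}{\epsilon^2}\bigg).
\end{equation}
In the oblivious model, there is a table of the form $\ell_{t,i}=\mu_t+\Delta_i$ on which
\begin{equation}\label{eq:lbob}
\R=\Omega\bigg(\sum_{i\in J}\frac{(1+\lambda)\rho_i}{\Delta_i}
+\max_{k\in J}\frac{1}{\ln^2(e+\lambda/\Delta_k)}\sum_{i:\Delta_i\ge\Delta_k}\frac{\lambda\rho_i}{\Delta_i^2}
+\frac{(m-1)\lambda}{\epsilon^2\ln^2T}\bigg),
\end{equation}
where an empty maximum is zero.
\end{theorem}

To compare the bounds, suppose $\Dmin\ge\epsilon T^\kappa$ for a fixed $\kappa>0$, so that $\rho_i\ge\kappa\ln T$. Then \eqref{eq:lbre} matches \eqref{eq:new} up to a constant depending only on $\kappa$. So does \eqref{eq:lbob} when $K$ is bounded, or when the numbers $\ln(e+\lambda/\Delta_i)$ are within a constant factor of each other. For other gap vectors \eqref{eq:lbob} is within a factor $\cO(\ln\ln(8K))$ of \eqref{eq:new}; see Appendix~\ref{app:compare}.

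In particular, for equal gaps $\Delta$ in this range the optimal regret is $\Theta(K\Psi(\Delta)\ln T)$ in both models. Thus regret $o(\lambda K\ln T/\Delta^2)$ is impossible in the reactive model, and possible in the oblivious model for fixed $\lambda$ as $\Delta\to0$. Since \eqref{eq:lbre} holds on an i.i.d.\ environment, no algorithm has the guarantees of both versions. The terms containing $m$ show that, for fixed $K$ and $\lambda$ and $M=\cO(T^{2/3})$, even one tie forces regret $\tilde\Omega(T^{2/3})$.

For a fixed number of arms the bounds meet at small gaps as well.

\begin{corollary}\label{cor:exact}
Fix $K$ and $\lambda=1$. Let $M=cT^{2/3}$ in the reactive model and $M=c(T/\ln T)^{2/3}$ in the oblivious model, with $c$ sufficiently large, and consider algorithms with regret at most $M$ throughout $\cE$. For large $T$ and every gap vector in $[0,1/64]^K$, the smallest achievable worst-case regret over environments of the model with these gaps is
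\[
\Theta\big(\Psi(x)\ln(Tx/M)\big),\qquad x=\Dmin\vee(8M/T).
\]
The constants depend only on $K$ and $c$, and one algorithm attains the rate for all gap vectors.
\end{corollary}

\section{Algorithm}

Algorithm~\ref{alg:main} keeps a \emph{leader} $a$ and plays in blocks of $B$ rounds. It learns through \emph{probes}. A probe of arm $i\ne a$ at scale $d\in(0,1]$ occupies one block and returns an estimate $G$ of the average of $\ell_{t,i}-\ell_{t,a}$ over that block.

\paragraph{Reactive model.}
Put $b(d)=1/2$ and $v(d)=1$. Blocks have one round. A probe tosses a fair coin. It either plays $i$ and returns $2\ell_{t,i}-1$, or plays $a$ and returns $1-2\ell_{t,a}$.

\paragraph{Oblivious model.}
Put $b(d)=\lceil(\lambda/d)^{1/4}\rceil$ and $v(d)=d\vee\ln^{-2}(e+\lambda/d)$. Write $b=b(d)$; the algorithm ensures $B\ge2b$. Index the rounds of the block by $\mathbb Z/B\mathbb Z$ and draw $\tau$ uniformly from this set. Play $i$ in rounds $\tau,\dots,\tau+b-1$ and $a$ in the others, and return
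\[
G=\frac1h\sum_{u=0}^{b-1}\frac{\ell_{\tau+u,i}-\ell_{\tau-1-u,a}}{2u+1},
\qquad h=\sum_{u=0}^{b-1}\frac1{2u+1}.
\]
This is a variant of Gan's estimator \cite{Gan}, with harmonic weights in place of dyadic ones. The random cyclic switch, the emphasis on rounds near it, and the Fourier bound on the variance all appear there.

\medskip
In both models set
\[
\theta(d)=\frac{d}{4800\,v(d)},\qquad n(d)=\Big\lceil\frac{6\cdot10^5\,v(d)\Lambda(d)}{d^2}\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{Eliminate and Audit (play stops after round $T$)}\label{alg:main}
\begin{algorithmic}[1]
\Require $K,T,\lambda$, the model, a budget $M$ and a fallback $\cB$.
\State $\delta\gets1$, $A\gets[K]$, $a\gets1$, $C\gets0$; $d_i\gets1$ and $W_i\gets M$ for all $i$.
\Loop \Comment{one phase, of precision $\delta$}
 \State $B\gets2b(\delta)$. The phase is \emph{final} if $T\delta\le\sum_{i\ne a}F(d_i)$.
 \State If it is not final, schedule $n(\delta)$ \emph{tests} of each $i\in A\setminus\{a\}$.
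 \While{the phase is final or a test is pending} \Comment{one block}
  \State $q_i\gets B/(\theta(d_i)W_i)$ for every $i\in[K]\setminus\{a\}$.
  \If{$C>M$ or $\sum_{i\ne a}q_i>1$}
   \State Run $\cB$ for all remaining rounds.
  \EndIf
  \State Select at most one arm, arm $i$ with probability $q_i$.
  \If{arm $i$ is selected} \Comment{an \emph{audit}}
   \State Probe $i$ at scale $d_i$, and set $W_i\gets W_i\big(1+\theta(d_i)(G+2\delta)\big)$.
  \ElsIf{a test is pending}
   \State Perform the next test: probe its arm $i$ at scale $d_i=\delta$.
  \Else
   \State Play $a$ for $B$ rounds.
  \EndIf
  \State Add $2\delta B$ to $C$. If an arm $i$ was probed, also add $4\lambda+b(d_i)G$.
 \EndWhile
 \State Let $\hat g_i$ be the mean output of this phase's tests of $i$, and $\hat g_a=0$.
 \State $A\gets\{i\in A:\hat g_i\le\min_{j\in A}\hat g_j+3\delta/8\}$.
 \State $\delta\gets\delta/2$; $d_i\gets\delta$ for $i\in A$; $a\gets\min A$.
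\EndLoop
\end{algorithmic}
\end{algorithm}

The tests carry out phased elimination \cite{EMM,AO}, so that $d_i$ estimates the gap of arm $i$. The audits protect against an adversary. The \emph{wealth} $W_i$ is an unbiased estimate of $M$ plus the leaders' cumulative advantage over $i$, plus an allowance of $2\delta$ for each round in which $i$ is not the leader. It is always positive, which bounds the leaders' regret. In a stochastically constrained environment the audits make it grow geometrically, so they become rare at a pace set by that arm's own gap. The \emph{ledger} $C$ records the allowances, the switching costs and the estimated excess loss of the probes.

Eliminating arms while continuing to check them goes back to \cite{BS,AC}, and the wealth update is a proportional bet in the sense of Kelly \cite{Kelly}. Moving to a worst-case algorithm once an observable cost exceeds a budget is the device of \cite{AAKL}. Best-arm identification under a common drift, without switching costs, is studied in \cite{ZKAKH}.

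\section{Proofs}

\subsection{Technical Preliminaries}

We use two published tools. First, against any adaptive adversary, Tsallis-INF has pseudo-regret at most $4\sqrt{KN}+1$ over $N$ rounds, without switching costs \cite[Thm.~1]{ZS}. Second, consider a martingale started at zero, with increments bounded by $c$ and conditional variances summing to at most $s$. By Freedman's inequality \cite{Freedman}, it reaches absolute value $z$ with probability at most $2\exp(-z^2/(2s+2cz))$.

\begin{lemma}\label{lem:param}
In either model, for $x\in(0,1]$:
\begin{enumerate}
\item[(a)] $\Psi(x)\ge1+\lambda$, $x\Psi(x)$ is nonincreasing, and $x^2\Psi(x)$ is nondecreasing.
\item[(b)] $u^{-2}F(x)\le F(ux)\le u^{-1/2}F(x)$ for $1\le u\le1/x$.
\item[(c)] $x\le v(x)\le1$, and $v(x)/x$ and $b(x)$ are nonincreasing. Moreover, $(\lambda+x)v(x)\le x^2\Psi(x)$ and $xb(x)\le2(\lambda+x)$.
\end{enumerate}
\end{lemma}

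\begin{proof}
The function $y/\ln^2(e+y)$ increases on $y\ge0$, because $\ln(e+y)\ge2-e/(e+y)\ge2y/(e+y)$. Parts (a) and (c) follow from this, the definitions, and $\lambda^{1/4}x^{3/4}\le\lambda\vee x$.

By (a), $\Psi(x)/u^2\le\Psi(ux)\le\Psi(x)/u$ and $\Lambda(ux)\ge\Lambda(x)$, which gives the lower bound in (b). The function $p\ln(30K+y/p)$ increases in both $p$ and $y$, and $\Lambda\ge\ln60>4$. Hence
\[
F(ux)\le\frac{\Psi(x)}u\big(\Lambda(x)+2\ln u\big)\le\frac{1+\frac12\ln u}{u}F(x)\le u^{-1/2}F(x).\qedhere
\]
\end{proof}

Let $\cF_n$ be generated by all losses and coins up to the end of block $n$. Within block $n$, let $g_i$ be the conditional expectation, given $\cF_{n-1}$, of the block average of $\ell_{t,i}-\ell_{t,a}$. In a stochastically constrained environment $g_i=\Delta_i-\Delta_a$.

\begin{lemma}\label{lem:probe}
Fix an environment in $\cE$. Condition on $\cF_{n-1}$ and on the decision to probe $i$ at scale $d$. Then
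\[
|G|\le1,\qquad \E G=g_i,\qquad \E\sum_{t\in\mathrm{block}}(\ell_{t,I_t}-\ell_{t,a})=b(d)g_i.
\]
If the environment is stochastically constrained, then also $\operatorname{Var}G\le576\,v(d)$.
\end{lemma}

\begin{proof}
Given $\cF_{n-1}$, the losses of the block are independent of the learner's coins for the block. In the reactive model this holds because the block has one round, and all the claims are immediate. In the oblivious model the first three claims hold because $\tau$ is uniform and the weights $w_u=1/(h(2u+1))$ sum to one.

For the variance, write $G-g_i=U+U'$, where $U=\sum_uw_u(\mu_{\tau+u}-\mu_{\tau-1-u})$. Given $\tau$, the remainder $U'$ is a weighted sum of martingale differences from $2b$ distinct rounds, each of variance at most $1/4$. Thus $\E U'^2\le\frac12\sum_uw_u^2\le1/h^2$.

As a function of $\tau$, $U$ is a cyclic convolution of $(\mu_t-1/2)_t$. Its Fourier multipliers have modulus $2|f(x)|/h$ at the points $x=\pi k/B$, where
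\[
f(x)=\sum_{u=0}^{b-1}\frac{\sin((2u+1)x)}{2u+1}.
\]
We claim $|f|\le2$. We may assume $s=|\sin x|>0$. Each term is at most $s$ in absolute value, so the terms with $u<\lfloor1/s\rfloor$ contribute at most $1$. Also,
\[
\Big|\sum_{u=p}^{q-1}\sin((2u+1)x)\Big|=\frac{|\sin^2qx-\sin^2px|}{s}\le\frac1s.
\]
Summation by parts bounds the other terms by $1/(s(2\lfloor1/s\rfloor+1))\le1$, proving the claim.

The baselines are independent of $\tau$, and $|\mu_t-1/2|\le1/2$. Parseval's identity therefore gives $\E U^2\le4/h^2$, so $\operatorname{Var}G\le9/h^2$. Finally, $h\ge\frac12\ln(2b+1)\ge\frac18\ln(e+\lambda/d)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:general}}

We begin with Theorem~\ref{thm:general}. Call the blocks played before the fallback the \emph{main stage}, and let $\nu$ be their number. Let $C_n$ and $W_{i,n}$ be the ledger and the wealths after $n$ blocks. Let $Q_n$ be the sum of the allowances $2\delta B$ over these blocks.

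Extend a table past round $T$ by zeros, and a stochastically constrained environment by the constant loss vector $(\Delta_i)_i$. Playing extra rounds cannot decrease the regret. We may therefore complete the last block if round $T$ falls inside it. For the same reason, conditionally on the history at which it starts, the fallback adds at most $M$ to the regret.

\paragraph{The worst-case bound.}
We have $\lambda\le M$, since $\cB$ pays at least $\lambda$ on the zero table. Every phase has $\lambda/\delta\le2T$: either $\delta=1$, or the previous phase was not final, and $F\ge\lambda$. Hence $B\le4(2T)^{1/4}\le4\sqrt T$, and the main stage has at most $5T$ rounds. One block raises $C$ by at most $2B+4\lambda+B/2\le14M$, so
\begin{equation}\label{eq:cap}
C_n\le15M\qquad(n\le\nu).
\end{equation}

A block with a probe contains at most three switches, counting its first round. Blocks without a probe occur only in the final phase, where the leader is fixed. Such a block contains a switch only if it opens the game or follows a probe. So there are at most four switches per probe, plus one. Writing $a_t$ for the leader in round $t$, Lemma~\ref{lem:probe} gives
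\begin{equation}\label{eq:ledger}
\E\sum_{t\in\mathrm{main}}\big(\ell_{t,I_t}-\ell_{t,a_t}+\lambda\ind\{I_t\ne I_{t-1}\}\big)\le\lambda+\E[C_\nu-Q_\nu].
\end{equation}

An audit of $j\ne a$ has probability $q_j$ and changes $W_j$ by $B(G+2\delta)/q_j$. For $j=a$, the wealth is unchanged and $g_j=0$. In both cases
\begin{equation}\label{eq:wealth}
\E[W_{j,n}-W_{j,n-1}\mid\cF_{n-1}]\le Bg_j+2\delta B.
\end{equation}
Wealths stay positive, because $|\theta(d)(G+2\delta)|\le3/4800$. Summing \eqref{eq:wealth} up to the bounded stopping time $\nu$ gives
\[
\E\sum_{t\in\mathrm{main}}(\ell_{t,a_t}-\ell_{t,j})\le M+\E Q_\nu .
\]
Adding \eqref{eq:ledger} and the regret of the fallback, we obtain $\R\le M+\lambda+15M+M\le18M$.

\paragraph{The gap-dependent bound.}
Fix a stochastically constrained environment of the model, and put $H(\delta)=\sum_{i\ne i^\star}F(\Delta_i\vee\delta)$. Let $\bar\delta$ be the largest of $1,\frac12,\frac14,\dots$ with $16T\bar\delta\le H(\bar\delta)$, and write $H=H(\bar\delta)$. If $\bar\delta<1$, then Lemma~\ref{lem:param}(b) and maximality give
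\begin{equation}\label{eq:H}
H\le4H(2\bar\delta)\le128\,T\bar\delta.
\end{equation}
Thus $H\le H(\delta)$ for $\delta\le\bar\delta$, and $H\le128T\delta$ for $\bar\delta<\delta\le1$. It suffices to prove $\R=\cO(H)$. If $H>M$, the worst-case bound already does so. Assume from now on that $H\le M$. Since $M\le2T$, we have $\bar\delta<1$, and \eqref{eq:H} holds.

Call a phase \emph{good} if
\[
\Delta_i\le\delta\quad(i\in A),\qquad d_i/4\le\Delta_i\le d_i\quad(i\notin A).
\]
The first phase is good. The run \emph{fails} if it begins a phase that is not good. In that case let $\delta_f$ be the precision of the phase preceding the first such phase. Let $\sigma$ be the number of blocks played before failure, with $\sigma=\nu$ if there is no failure. This is a bounded stopping time.

In a good phase $i^\star\in A$, so $d_{i^\star}=d_a=\delta$. Also $\Delta_i\vee\delta\le d_i\le4(\Delta_i\vee\delta)$ for every $i$. By Lemma~\ref{lem:param}(b),
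\[
H(\delta)/16\le\sum_{i\ne a}F(d_i)\le H(\delta).
\]
A good phase of precision $\bar\delta$ is therefore final. So, before failure, every phase has $\delta\ge\bar\delta$, and a final phase has $T\delta\le H$.

Put $x_i=\Delta_i\vee\bar\delta$ for $i\ne i^\star$, and $x_{i^\star}=\min_{i\ne i^\star}x_i$. Then
\begin{equation}\label{eq:x}
F(x_i)\le H\le M,\qquad \sum_{i\in[K]}F(x_i)\le2H,\qquad d_i\ge x_i\ \text{ for all $i\ne a$ before failure}.
\end{equation}
For $i=i^\star\ne a$, the last claim holds because $d_{i^\star}=d_a\ge x_a$. The next three lemmas control the tests, the cost of probing, and the audit probabilities.

\begin{lemma}\label{lem:fail}
$\E[(M+T\delta_f)\ind_{\fail}]\le H$.
\end{lemma}

\begin{proof}
Consider a non-final phase before failure. If $|A|=1$, the next phase is good. Otherwise $\delta\ge x_{i^\star}$. Suppose $|\hat g_i-g_i|\le\delta/16$ for all $i\in A$. Then $\hat g_i-\min_j\hat g_j$ is within $\delta/8$ of $\Delta_i$. Retained arms have $\Delta_i\le\delta/2$ and removed arms have $\Delta_i>\delta/4$, so the next phase is good.

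Apply Freedman's inequality to the centered outputs of the tests of one arm, with $c=2$, $s=576\,n(\delta)v(\delta)$ and $z=n(\delta)\delta/16$. Since $\delta\le v(\delta)$, the tests are completed with error above $\delta/16$ with probability at most
\[
2\exp\Big(-\frac{n(\delta)\delta^2}{3\cdot10^5\,v(\delta)}\Big)\le2e^{-2\Lambda(\delta)}.
\]
Hence $\bP(\fail,\ \delta_f=\delta)\le2Ke^{-2\Lambda(\delta)}\le e^{-\Lambda(\delta)}\le\Psi(\delta)/(M+T\delta)$. By Lemma~\ref{lem:param}(a), the sum of $\Psi(\delta)$ over dyadic $\delta\ge x_{i^\star}$ is at most $2\Psi(x_{i^\star})\le H$.
\end{proof}

Now consider an audit of $i$ at scale $d=d_i$ in a good phase, and write $\theta=\theta(d)$ and $y=\theta(G+2\delta)$. The conditional mean of $G+2\delta$ lies in $[\Delta_i+\delta,\Delta_i+2\delta]\subseteq[d/4,3d]$. Its second moment is at most $576v(d)+9d^2\le600v(d)$. Thus $\E y\ge\theta d/4$ and $\E y^2\le\theta d/8$. For $|y|\le1/10$ we have $\ln(1+y)\ge y-y^2$ and $(1+y)^{-2}\le1-2y+4y^2$. So, conditionally on the past and on the audit,
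\begin{equation}\label{eq:bet}
\E\ln(1+y)\ge\theta(d)d/8,\qquad \E(1+y)^{-2}\le1.
\end{equation}

Decompose the ledger as $C_n=D_n+\Xi_n$, where the martingale $\Xi_n$ is the sum of $b(d)(G-g_i)$ over the probes in the first $n$ blocks.

\begin{lemma}\label{lem:cost}
$D_\sigma\ge0$, $\E D_\sigma=\cO(H)$ and $\E\,\Xi_\sigma^2=\cO(MH)$.
\end{lemma}

\begin{proof}
Before failure $b(d)g_i\ge-\delta B/2$, so $D_\sigma\ge\frac34Q_\sigma\ge0$. Since $\E D_\sigma=\E C_\sigma$, \eqref{eq:cap} gives $\E Q_\sigma\le20M$.

Give a probe at scale $d$ the \emph{price} $\lambda+d$, and let $P$ be the total price in the first $\sigma$ blocks. We show that $\E P=\cO(H)$.

By Lemma~\ref{lem:param}(c), the tests of arm $i$ in one phase have total price $\cO(F(\delta))$. They occur only when $\delta\ge x_i$. By Lemma~\ref{lem:param}(b), their price over all phases is $\cO(F(x_i))$.

For the audits, \eqref{eq:wealth} gives $\E W_{i,\sigma}\le21M+5T\Delta_i$. By \eqref{eq:bet} and Jensen's inequality,
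\[
\frac18\,\E\sum_{\text{audits of }i}\theta(d)d
\le\E\ln\frac{W_{i,\sigma}}M
\le\ln\Big(21+\frac{5T\Delta_i}M\Big)\le2\Lambda(x_i),
\]
where the sum runs up to block $\sigma$ and the last step uses $\Psi(x_i)\le M$. Each of these audits has price
\[
\lambda+d\le\Psi(d)\,d^2/v(d)\le4800\,\Psi(x_i)\,\theta(d)d.
\]
So the audits of $i$ also have expected price $\cO(F(x_i))$, and \eqref{eq:x} gives $\E P=\cO(H)$.

A block with a probe at scale $d\ge\delta$ adds at most $4\delta b(\delta)+4\lambda+d\,b(d)\le14(\lambda+d)$ to $D$. The other blocks lie in the final phase and together add at most $10T\delta\le10H$. Thus $D_\sigma\le14P+10H$. Finally, a probe contributes conditional variance at most $576\,b(d)^2v(d)$ to $\Xi$, and
\[
b(d)^2v(d)\le4(\lambda+d)^2v(d)/d^2\le4(\lambda+d)\Psi(d)\le4(\lambda+d)M.
\]
Hence $\E\,\Xi_\sigma^2=\cO(M\,\E P)$.
\end{proof}

\begin{lemma}\label{lem:alarm}
The probability that the condition $\sum_{i\ne a}q_i>1$ starts the fallback before failure is $\cO(H/M)$.
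\end{lemma}

\begin{proof}
Define the deterministic numbers $\alpha_i=2b(\bar\delta)/\theta(x_i)$ and $\alpha=\sum_{i\in[K]}\alpha_i$. Before failure $q_i\le\alpha_i/W_i$, by \eqref{eq:x} and Lemma~\ref{lem:param}(c). On the event in question, Cauchy--Schwarz gives $1<\alpha\sum_i\alpha_iW_{i,\sigma}^{-2}$. By \eqref{eq:bet}, $\E W_{i,\sigma}^{-2}\le M^{-2}$. The event therefore has probability at most $\alpha^2/M^2$.

We have $\alpha=9600\,b(\bar\delta)Z$, where $Z=\sum_iv(x_i)/x_i$. Lemma~\ref{lem:param}(c) gives $v(x)/x\le\Psi(x)$ and $(v(x)/x)^2\le\Psi(x)/\lambda$. Hence $Z\le2H$, and $Z^2\le2KH/\lambda$ by Cauchy--Schwarz. Using \eqref{eq:H} and $KT\le M^2$,
\[
Z^4\le16H^2M^2,\qquad
\frac{\lambda}{\bar\delta}Z^4\le\frac{8KH^3}{\bar\delta}\le1024\,H^2KT\le1024\,H^2M^2 .
\]
Since $b(\bar\delta)^4\le16(1\vee\lambda/\bar\delta)$, we conclude that $\alpha^2=\cO(HM)$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:general}. By Lemma~\ref{lem:cost},
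\[
\bP(C_\sigma>M)\le\frac{2\,\E D_\sigma}M+\frac{4\,\E\,\Xi_\sigma^2}{M^2}=\cO(H/M).
\]
With Lemmas~\ref{lem:fail} and~\ref{lem:alarm}, this shows that the fallback starts with probability $\cO(H/M)$. It contributes $\cO(H)$ to the regret.

The leader's gap is at most $\delta$ before failure. Afterwards it is at most $\delta_f$, since $A$ only shrinks. Thus $\sum_{t\in\mathrm{main}}\Delta_{a_t}\le Q_\nu+5T\delta_f\ind_{\fail}$. By \eqref{eq:ledger} and Lemma~\ref{lem:fail}, the main stage contributes at most $\lambda+5H+\E C_\nu$, and $\lambda\le H$. Without failure $C_\nu=C_\sigma$. With failure we use \eqref{eq:cap} and $D_\sigma\ge0$. In both cases
\[
C_\nu\le D_\sigma+\Xi_\sigma+(15M-\Xi_\sigma)\ind_{\fail}
\le D_\sigma+\Xi_\sigma+\Xi_\sigma^2/M+16M\ind_{\fail}.
\]
The right side has expectation $\cO(H)$ by Lemmas~\ref{lem:fail} and~\ref{lem:cost}. This proves Theorem~\ref{thm:general}.\qed

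\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta\to0$ in \eqref{eq:general} and use $\Lambda\le\ln(33T)$. It remains to supply a fallback with $M=\cO(M_\star)$. Note that playing one arm throughout has regret at most $2T$.

In the oblivious model take $M=\sqrt{KT}\vee\min\{2\cV,2T\}=\cO(\cV)$, and any algorithm with regret at most $M$ on every table. Conditioning on the whole loss sequence extends its guarantee to $\cE_{\ob}$. For $\lambda=1$ one may instead use the explicit algorithm of \cite{Gan}, at the cost of a constant factor.

In the reactive model take $M=\min\{2T,cM_\star\}$ for a large universal $c$. Only the case $M<2T$ needs an argument, and there $\lambda\le T/K$. A reactive baseline can bias block averages, so we modify the mini-batching of \cite{ADT}. Run Tsallis-INF over $N=\lceil T/B\rceil$ blocks of length $B=\lceil(\lambda^2T/K)^{1/3}\rceil\le T$. In block $n$, draw an arm from its distribution $p_n$, and play that arm except in one uniformly chosen round $\tau_n$. In that round play a fresh draw from $p_n$, and report only this draw and its loss to Tsallis-INF.

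Tsallis-INF then faces an adaptive adversary with loss vectors $\ell_{\tau_n}$. The expected excess loss of block $n$ over arm $j$ equals $B\,\E[\langle p_n,\ell_{\tau_n}\rangle-\ell_{\tau_n,j}]$. For a table this holds because $\tau_n$ is uniform. In a stochastically constrained environment both quantities equal $B\,\E[\sum_ip_{n,i}\Delta_i-\Delta_j]$. So the regret throughout $\cE_{\re}$ is at most $B(4\sqrt{KN}+1)+3\lambda N=\cO(M_\star)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{The reactive model.}
We use the standard change of measure \cite{LR,GMS}, with an alternative that differs observably only at switches. Let $\bP$ refer to independent Bernoulli losses with means $1/2+\Delta_j$. Fix an arm $i$ with $\E N_i\le T/2$. Every $i\in J$ qualifies, since $\E N_i\le M/\Delta_i$, and at most one other arm does not. Put $x=\Delta_i\vee\epsilon$, and let $\bP'$ refer to Bernoulli losses with conditional means
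\[
\tfrac12+\Delta_j-2x\ind\{j=i\}+2x\ind\{I_{t-1}=i\}.
\]
This environment is stochastically constrained. Arm $i$ is optimal and all other gaps are at least $x$, so $\E'[T-N_i]\le M/x$.

The observed loss has the same conditional law under $\bP$ and $\bP'$ unless exactly one of $I_{t-1},I_t$ equals $i$. There are at most $2V_i$ such rounds. Each contributes at most $20x^2$ to the relative entropy, by the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Apply the chain rule, and then data processing to the event that $i$ is played in a uniformly random round:
\[
40x^2\,\E V_i\ge\mathrm{kl}\Big(\frac{\E N_i}T,\frac{\E'N_i}T\Big)\ge\frac12\ln\frac{Tx}M-\ln2\ge\frac16\ln\frac{Tx}M .
\]
The last step uses $Tx/M\ge8$. By \eqref{eq:decomp}, $\R\ge\sum_i(\Delta_i+\lambda)\E V_i$, and \eqref{eq:lbre} follows.

\paragraph{The oblivious model.}
We use the multi-scale random walk of \cite{DDKP}, restarted in blocks as in Gan's sharp minimax lower bound \cite{Gan}. We clip the baseline before adding the gaps, so the gaps are exactly constant. Only the alternatives violate the constraint, and they are covered by the adversarial guarantee.

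Fix an integer $L\ge1$ and divide time into blocks of length $B=2^{L-1}$. For a position $p\in[B]$ in a block, let $\pi(p)$ be $p$ minus the largest power of two dividing $p$. Independently in each block, set $X_0=0$ and $X_p=X_{\pi(p)}+\xi_p$, with independent $\xi_p\sim\mathcal N(0,1/(256L))$. Write $X_t$ for the value in round $t$, let $\phi$ be the projection onto $[0,3/4]$, and set
\begin{equation}\label{eq:walk}
\ell_{t,j}=\phi(\tfrac12+X_t)+\Delta_j .
\end{equation}
A \emph{piece} of arm $i$ is a nonempty intersection of a visit to $i$ with a block. The next two lemmas assume the hypotheses of Theorem~\ref{thm:lower} and are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:window}
Let $w\subseteq[T]$ be an interval of $s$ rounds that starts at the beginning of a block and ends by round $2s$. Let $\Delta_i\le x\le1/64$ and $sx\ge2M$. Suppose that under \eqref{eq:walk}, arm $i$ is pulled at most $s/2$ times in $w$ in expectation. Then the expected number of pieces of $i$ meeting $w$ is at least $2^{-19}/(Lx)^2$.
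\end{lemma}

\begin{lemma}\label{lem:burst}
Let $i\in J$ and $2M/\Delta_i\le s\le T/2$. On the table $\ell_{t,j}=1/2+\Delta_j$, every interval of $\lceil10s\Delta_i\rceil$ rounds inside $(s,2s]$ contains a pull of $i$ with probability at least $1/2$.
\end{lemma}

For $i\in J$, consider the disjoint \emph{windows} $(s,2s]$, where $s$ is a power of two in $[2M/\Delta_i,T/2]$. There are at least $\lfloor\log_2(T\Delta_i/M)\rfloor-2\ge\rho_i/4$ of them. Each has $\E N_i\le M/\Delta_i\le s/2$. If $B\le M$, they are unions of blocks. A visit of length $r$ has at most $\min\{r,2+r/B\}$ pieces, so Lemma~\ref{lem:window} with $x=\Delta_i$ gives
\begin{equation}\label{eq:pieces}
\E\min\{N_i,\ 2V_i+N_i/B\}\ge\frac{2^{-21}\rho_i}{L^2\Delta_i^2}\qquad(i\in J).
\end{equation}
We now obtain four lower bounds from \eqref{eq:decomp}.
\begin{enumerate}
\item With $B=L=1$, \eqref{eq:pieces} gives $\R=\Omega(\sum_{i\in J}\rho_i/\Delta_i)$.

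\item Fix $k\in J$, and let $B$ be the least power of two that is at least $1\vee\lambda/\Delta_k$. Then $L=\cO(\ln(e+\lambda/\Delta_k))$. Also $B\le1\vee2\lambda/\epsilon\le M$, since $\lambda T\le M^2$. If $\Delta_i\ge\Delta_k$, then $\lambda(2V_i+N_i/B)\le2(\lambda V_i+\Delta_iN_i)$. So \eqref{eq:pieces} gives the $k$-th term of the maximum in \eqref{eq:lbob}.

\item Take the table of Lemma~\ref{lem:burst} and an arm $i\in J$. Each window contains at least $\lfloor1/(11\Delta_i)\rfloor\ge1/(22\Delta_i)$ disjoint intervals of the stated length, which is at least $20M$. A visit of length $r$ meets at most $2+r/(20M)$ of the intervals from all windows. Hence $\E[2V_i+N_i/(20M)]=\Omega(\rho_i/\Delta_i)$. Since $\lambda/M\le\epsilon\le\Delta_i$, we get $\R=\Omega(\sum_{i\in J}\lambda\rho_i/\Delta_i)$.

\item Take $L=\lceil\log_2T\rceil+1$, so that there is one block and pieces are visits. At least $m-1$ arms outside $J$ have $\E N_i\le T/2$. For each of them, Lemma~\ref{lem:window} with $w=[T]$ and $x=\epsilon$ gives $\E V_i=\Omega(1/(\epsilon\ln T)^2)$.
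\end{enumerate}
Each environment used here is a mixture of tables of the form $\mu_t+\Delta_i$, so each bound holds on some such table. The largest of the four bounds is at least a quarter of their sum, which proves \eqref{eq:lbob}.\qed

\section{Discussion}

The two models differ in what a switch reveals. A reactive baseline can hide a gap one round after the learner moves, so each switch yields only one useful observation. An oblivious baseline does not know when the switch will come. Being bounded, it cannot fluctuate strongly on all time scales around most rounds, and this is the source of the squared logarithm.

Our bounds leave two factors undetermined, both depending only on $K$. The first is the $\ln\ln K$ factor in the oblivious model. It arises because the baseline in \eqref{eq:walk} is tuned to one range of gaps at a time.

\begin{problem}
In the oblivious model, can the sum $\sum_i\lambda/(\Delta_i^2\ln^2(e+\lambda/\Delta_i))$ in the upper bound be replaced by the corresponding maximum in \eqref{eq:lbob}?
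\end{problem}

The second is the term $K$ inside $\Lambda$, which comes from a union bound over the tests. It matters when $K$ is large and the gaps are close to $M/T$.

\begin{problem}
What is the optimal logarithmic factor for many arms with gaps near $M/T$?
\end{problem}

Finally, our algorithm uses the horizon to set its budget and its confidence levels.

\begin{problem}
Do the guarantees of Theorem~\ref{thm:main} hold at all horizons for one algorithm that does not know $T$?
\end{problem}

\appendix

\section{Proofs of Lemmas \ref{lem:window} and \ref{lem:burst}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
We use the depth and width properties of the walk from \cite{DDKP}. First, $X_p$ is a sum of at most $L$ increments, one for each nonzero binary digit of $p$. Hence $\operatorname{Var}X_t\le1/256$ and $\bP(|X_t|>1/4)\le1/16$. Second, the intervals $(\pi(p),p]$ of a given length are disjoint, so each position lies in at most $L$ of these intervals.

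Let $\gamma=16x\le1/4$. Define an alternative $\bP'$ by replacing the loss of arm $i$ on $w$ with $\phi(\frac12+X_t-\gamma)+\Delta_i$, and setting all losses after $w$ to zero. This is a mixture of tables, so the regret against $i$ is at most $M$. Up to the end of $w$,
\[
\ell_{t,I_t}-\ell_{t,i}\ge-x+\gamma\,\ind\{t\in w,\ I_t\ne i,\ |X_t|\le1/4\}.
\]
Let $f'$ be the expected fraction of $w$ spent on $i$ under $\bP'$. Then
\[
sx/2\ge M\ge-2sx+16sx\,(1-f'-1/16),
\]
so $f'\ge3/4$. Under the original law $\bP$ this fraction is at most $1/2$. By Pinsker's inequality, the laws of the actions up to the end of $w$ have relative entropy at least $1/8$.

We now bound this relative entropy from above. Put $u_t=\ind\{t\in w,\ I_t=i\}$. Let $Y_t=X_t$ under $\bP$ and $Y_t=X_t-\gamma u_t$ under $\bP'$. Under both laws, up to the end of $w$, the learner observes $\phi(\frac12+Y_t)+\Delta_{I_t}$. It therefore suffices to compare the laws of the sequence $(I_t,Y_t)$.

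Index the rounds of a block by their positions, with $Y_0=u_0=0$. Given the past and the current action, $Y_p$ is Gaussian with variance $1/(256L)$. Its mean is $Y_{\pi(p)}$ under $\bP$ and $Y_{\pi(p)}+\gamma(u_{\pi(p)}-u_p)$ under $\bP'$. So position $p$ contributes $128L\gamma^2$ if $u_p\ne u_{\pi(p)}$, and zero otherwise. In the former case $(\pi(p),p]$ contains a position $r$ with $u_r\ne u_{r-1}$. Each piece accounts for at most two such $r$, and hence for at most $2L$ such $p$. If $n_w$ is the number of pieces meeting $w$, the chain rule gives
\[
\tfrac18\le256L^2\gamma^2\,\E n_w=2^{16}L^2x^2\,\E n_w.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:burst}]
Let $p$ be the probability that $i$ is not pulled in the interval. Change the table by giving $i$ loss zero on the interval and setting all later losses to zero. The observations agree until the first pull of $i$ in the interval, so $p$ is unchanged. On the new table, the rounds before the interval contribute at least $-2s\Delta_i$ to the regret against $i$. The interval contributes at least $5s\Delta_ip$. Thus $5s\Delta_ip-2s\Delta_i\le M\le s\Delta_i/2$, which gives $p\le1/2$.
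\end{proof}

\section{Comparing the upper and lower bounds}\label{app:compare}

\paragraph{The factor $\ln\ln(8K)$.}
Assume $\Dmin>0$ and let all indices range over suboptimal arms. Put
\[
L_i=\ln(e+\lambda/\Delta_i),\qquad \Gamma=\max_kL_k^{-2}\sum_{i:\Delta_i\ge\Delta_k}\Delta_i^{-2}.
\]
We show that $\sum_i(\Delta_iL_i)^{-2}=\cO(\Gamma\ln\ln(8K))$. A group of arms on which $L_i$ varies by a factor of at most two contributes at most $4\Gamma$ to the sum. Since $1/(x\ln^2(e+\lambda/x))$ is nonincreasing, each arm with $\Delta_i\ge K\Dmin$ contributes at most $\Gamma/K$. Every other arm satisfies $\max_kL_k\le L_i+\ln K\le(1+\ln K)L_i$. These arms therefore split into $\cO(\ln\ln(8K))$ groups of the above kind. If all $L_i$ are within a constant factor of each other, a constant number of groups suffices.

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For sufficiently large $c$, Theorem~\ref{thm:general} applies with budget $M/18$, using \eqref{eq:gan} and the fallbacks from the proof of Theorem~\ref{thm:main}. For large $T$, Theorem~\ref{thm:lower} applies too, and in both models $\epsilon=8M/T$ satisfies $\Psi(\epsilon)=\Theta(M)$.

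If $\Dmin<\epsilon$, the claimed rate is $\Theta(M)$. The upper bound is the worst-case guarantee. The lower bound is the last term of \eqref{eq:lbre} or \eqref{eq:lbob}, since $m\ge2$.

Otherwise $x=\Dmin$. By Lemma~\ref{lem:param}(a), $\Psi(x)\ge\Psi(\epsilon)(\epsilon/x)^2$, so $\Lambda(x)=\cO(\ln(Tx/M))$. Then \eqref{eq:general} is $\cO(KF(x))=\cO(\Psi(x)\ln(Tx/M))$. The arm with gap $\Dmin$ alone gives the matching lower bound in Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
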